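# ACCELERATION AND ITS LIMITS FOR PROJECTION ALGORITHMS ON PSEUDOCONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separation step of double projection algorithms for the split feasibility problem remains valid when the squared residual is replaced by a pseudoconvex function. We study whether acceleration also survives. Let the gradient be $L$-Lipschitz, let $R$ and $\Delta$ bound the initial distance to a minimizer and the initial optimality gap, and let $\varepsilon$ be the required projected gradient residual. Put $K=LR/\varepsilon$. On a convex set given by its projection in an infinite-dimensional Hilbert space, every deterministic or linear-span algorithm needs, in the worst case and up to logarithms, $\min\{L\Delta/\varepsilon^2,K\}$ oracle calls. Hence gradient projection without inertia is optimal in terms of $\Delta$, up to logarithms. Without constraints, acceleration is possible. Given $L$ and $R$, a randomized algorithm using values and gradients needs $O(K^{6/7}\ln^3K)$ calls in expectation, even for quasiconvex functions. A lower bound of order $K^{2/3}$ for the same classes of algorithms excludes the convex exponent $1/2$.

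**Keywords.** Inertial technique; Oracle complexity; Projection method; Pseudoconvex function; Split feasibility problem.

## 1. Introduction

The purpose of this paper is to find out how far projection algorithms based on separating hyperplanes can be accelerated. The question comes from the split feasibility problem (SFP) of Censor and Elfving [1], which asks for $x\in C$ with $Ax\in Q$. Here $C$ and $Q$ are closed convex sets in real Hilbert spaces, and $A$ is a bounded linear operator. The SFP is usually treated as

$$\min_{x\in C}f(x) \tag{1.1}$$

with $f(x)=\frac12\|(I-P_Q)Ax\|^2$. Write $F=\nabla f$. In 2002, Byrne [2] applied gradient projection,

$$x_{n+1}=P_C(x_n-\beta F(x_n)). \tag{1.2}$$

Later, Dang et al. [3] solved the SFP by a double projection algorithm of the type developed for variational inequalities in [4, 5]. In 2023, Suantai et al. [6] added the inertial term of Polyak [7] and Nesterov [8]:

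$$\begin{aligned}w_n&=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\beta_nF(w_n)),\\ x_{n+1}&=P_C\Big(w_n-t\,\frac{\langle F(y_n),w_n-y_n\rangle}{\|F(y_n)\|^2}F(y_n)\Big).\end{aligned} \tag{1.3}$$

They gave a weak convergence theorem for summable $\theta_n$ and supported the gain in speed by image restoration experiments.

The last step of (1.3) uses $F(y_n)$ only through a separating hyperplane. This hyperplane is valid whenever $f$ is pseudoconvex. Generalized convexity is natural in imaging: distances derived from the SSIM index, which [6] uses to judge restorations, are quasiconvex on suitable regions without being convex [9]. It is therefore natural to ask whether the two ingredients of (1.3) have the same range of validity. *Is acceleration available whenever the separation step is?*

We measure accuracy by the residual

$$r(x)=L\|x-P_C(x-F(x)/L)\|,\qquad x\in C,$$

where $L$ is a Lipschitz constant of $F$ on $C$. Suppose that the starting point $v_0\in C$ and a minimizer $p$ satisfy $\|v_0-p\|\le R$ and $f(v_0)-f(p)\le\Delta$. Put

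$$K=LR/\varepsilon,\qquad K_\Delta=L\Delta/\varepsilon^2.$$

For convex $f$, inertial methods reach $r(x)\le\varepsilon$ in $O(\min\{K,K_\Delta\}^{1/2})$ steps [10, 11]. For arbitrary smooth $f$, (1.2) needs $O(K_\Delta)$ steps, and this is optimal [12]. For unconstrained quasiconvex $f$, the normalized gradient method has error $O(LR^2/n)$ [13, 14]. Following it by gradient descent gives $O(K)$, the best bound we know of for this class.

Acceleration is also known under quasar-convexity [15], which is a quantitative assumption, and for convex functions observed through comparisons [16]. The bounds in [17] for convex preference relations concern a geometric gap rather than the residual.

Motivated by these works, we prove the following results. The lower bounds hold for the deterministic and linear-span algorithms defined in Section 2.

1. With constraints, pseudoconvex problems require $\min\{K,K_\Delta\}$ calls up to logarithms (Theorem 4.1). In terms of $K_\Delta$, they are essentially as hard as arbitrary smooth problems.
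2. Without constraints, a randomized projection algorithm improves $O(K)$ to $O(K^{6/7}\ln^3K)$ for smooth quasiconvex functions (Theorem 3.1).
3. Without constraints, order $K^{2/3}$ calls are still necessary (Theorem 4.2).

## 2. Preliminaries

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $f$ be differentiable near $C$. Recall that $f$ is

(1) *quasiconvex* on $C$ if $f(y)\le f(x)$ implies $\langle F(x),y-x\rangle\le0$ for $x,y\in C$;

(2) *pseudoconvex* on $C$ if $f(y)<f(x)$ implies $\langle F(x),y-x\rangle<0$ for $x,y\in C$.

Property (1) is equivalent to convexity of the sublevel sets, and (2) implies (1) [18].

**Lemma 2.1.** *Let $F$ be $L$-Lipschitz on $C$, let $x,y\in C$, and put $x^+=P_C(x-F(x)/L)$. Then*

(i) $f(x^+)\le f(x)-r(x)^2/(2L)$;

(ii) $\langle F(x),x-y\rangle\le(\|F(x)\|/L+\|x-y\|)\,r(x)$.

*Proof.* The projection inequality gives $\langle F(x),x^+-y\rangle\le L\langle x-x^+,x^+-y\rangle$. Taking $y=x$ and using the descent lemma proves (i). The right side is at most $r(x)\|x-y\|$, and adding $\langle F(x),x-x^+\rangle$ proves (ii). □

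**Lemma 2.2.** *Let $F$ be $1$-Lipschitz on $H$ and let $\ell\ge f(x)$. Then $\{f\le\ell\}$ contains the closed ball with center $x-F(x)$ and radius $(\|F(x)\|^2+2(\ell-f(x)))^{1/2}$. Moreover, $\|F(x)\|^2\le2(f(x)-\inf f)$.*

*Proof.* The descent lemma reads $f(y)\le f(x)-\frac12\|F(x)\|^2+\frac12\|y-x+F(x)\|^2$. □

An *oracle call* at $w\in H$ returns $x=P_Cw$, $f(x)$ and $F(x)$. An algorithm succeeds when a returned point satisfies $r(x)\le\varepsilon$. It may know $L,R,\Delta,\varepsilon$, but it learns about $C$ and $f$ only through calls.

Taking $v_0=0$, we call an algorithm *admissible* if it is deterministic, or if each query lies in the linear span of the vectors returned earlier. Randomization is allowed in the second case. Method (1.3) is admissible for every choice of inertia and line search when $F$ is extended outside $C$ as $F\circ P_C$.

Let $S_j=\{x\in\mathbb R^N:x_i=0\text{ for }i>j\}$. The next lemma is the standard resisting oracle argument [19, 12].

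**Lemma 2.3.** *Let $0\in C\subset\mathbb R^N$ and $n\le N$. Suppose that, for $0\le j<n$,*

$$P_C(S_j)\subset S_j,\qquad F(C\cap S_j)\subset S_{j+1},\qquad r>\varepsilon\ \text{ on }C\cap S_j. \tag{2.1}$$

*Let $H$ be infinite-dimensional. For each admissible algorithm there is a linear isometry $U:\mathbb R^N\to H$ such that its first $n$ calls fail on the function $f\circ U^*$ and the set $\{x:U^*x\in C\}$.*

*Proof.* At a query $w$, put $\xi=U^*w$. The oracle returns $w+U(P_C\xi-\xi)$, $f(P_C\xi)$ and $UF(P_C\xi)$. The residual of the returned point is $r(P_C\xi)$. It thus suffices to ensure $U^*w_k\in S_{k-1}$ for the queries $w_1,\dots,w_n$.

For a span algorithm, this follows by induction for any $U$. For a deterministic algorithm, choose the $k$th column of $U$ after seeing $w_k$, orthogonal to $w_1,\dots,w_k$ and to the preceding columns. Choose the columns after the $n$th orthogonal to all $n$ queries. By (2.1), the $k$th answer depends only on the first $k$ columns, so the construction is consistent. □

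Replacing $f$ and $C$ by $\alpha f(\cdot/\beta)$ and $\beta C$, with $\alpha,\beta>0$, multiplies $L,r,R,\Delta$ by $\alpha/\beta^2,\alpha/\beta,\beta,\alpha$, respectively. We may therefore prescribe $L$ and $\varepsilon$ without changing $K$ or $K_\Delta$.

## 3. The Accelerated Projection Algorithm

In this section, $C=H$, so that $r(x)=\|F(x)\|$. Assume that $f$ is quasiconvex, that $F$ is $L$-Lipschitz, and that a minimizer $p$ satisfies $\|v_0-p\|\le R$. Let $K\ge2$, and let $m\ge4$ be the least integer with $m^{7/2}\ge250K\ln m$. After rescaling,

$$L=1,\qquad\varepsilon=250\ln m,\qquad\|v_0-p\|^2\le m^7.$$

Define $u(x)=F(x)/\|F(x)\|$ and the half-spaces

$$T(y)=\{v:\langle F(y),v-y\rangle\le0\},\qquad W(z)=\{v:\langle z,v-z\rangle\ge0\}.$$

**Algorithm 3.1.** Stop as soon as any evaluated point satisfies $\|F\|\le\varepsilon$.

*Step 1 (anchor).* Compute $v_{j+1}=v_j-m^2u(v_j)$ for $0\le j<m^3$. Draw $j$ uniformly from this range and put $a=v_j+m^5u(v_j)$. **Move the origin to $a$**, and set $x=z=v_j$.

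*Step 2 (descent).* Replace $x$ by $x-F(x)$. Then perform the update $x\leftarrow x-u(x)$ a total of $m^2$ times. Set $\ell=f(x)$.

*Step 3 (correction).* While $\delta:=\|x\|-\|z\|>m$, make the following pass. Put

$$\lambda=\max\{\ell,f(x)\},\qquad\tilde z=\Big(\|z\|+\frac\delta2\Big)\frac z{\|z\|},\qquad\vartheta_0=\frac{\delta}{10m^2}.$$

If $f(\tilde z)\le\lambda$, set $y=\tilde z$. Otherwise, find $y\in[x,\tilde z]$ with $\lambda<f(y)\le\lambda+\frac12$ by bisection. Apply the first rule that fits:

- (a) If $\|y\|\le\|\tilde z\|$, set $x\leftarrow y$.
- (b) If the angle $\vartheta$ between $-F(y)$ and $y$ is at most $\vartheta_0$, set $z\leftarrow P_{W(z)\cap T(y)}(0)$.
- (c) Otherwise, set $x\leftarrow y-d$, where $d$ is the unit vector along $u(y)+y/\|y\|$.

When $\delta\le m$, return to Step 2.

**Lemma 3.1.** *With probability at least $1/2$,*

$$\|p-a\|^2\le m^{10}+6m^7\le(m^5+3m^2)^2. \tag{3.1}$$

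*Proof.* Quasiconvexity gives $s_j:=\langle u(v_j),v_j-p\rangle\ge0$, and

$$\|v_{j+1}-p\|^2=\|v_j-p\|^2-2m^2s_j+m^4.$$

Hence $\|v_j-p\|^2\le2m^7$ and $\sum_{j<m^3}s_j\le m^5$. At least half of the indices therefore satisfy $s_j\le2m^2$. For these, (3.1) follows from $\|p-a\|^2=m^{10}+2m^5s_j+\|v_j-p\|^2$. □

From now on, assume (3.1) and use the coordinates in which $a=0$. Put $J=100m^2\ln m$.

**Lemma 3.2.** *Suppose that Step 3 starts with*

$$\{f\le\ell\}\subset W(z),\qquad\|z\|\ge m^5,\qquad\delta\le5m^2. \tag{3.2}$$

*Then the following assertions hold during this step.*

(i) *Conditions (3.2) are preserved, $\|z\|\le\|p\|$, and each pass uses $O(\ln m)$ calls.*

(ii) *Each pass of type* (b) *increases $\|z\|^2$ by at least $m^4/4$.*

(iii) *There are at most $J$ other passes, and $f(x)\le\ell+J$ throughout.*

*Proof.* Consider a pass at whose start (3.2) holds. Since $p\in W(z)$, we have $\|z\|\le\|p\|$. Thus $x$, $\tilde z$ and $p$ have norm at most $2m^5$. The segment $[x,\tilde z]$ has length at most $4m^5$, and on it $\|F(v)\|\le\|v-p\|\le4m^5$. Bisection, keeping one endpoint with $f\le\lambda$ and one with $f>\lambda$, therefore takes $O(\ln m)$ calls.

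Suppose that rule (b) applies. Then $f(y)>\lambda\ge\ell$, so the new point $z^+$ satisfies

$$\{f\le\ell\}\subset W(z)\cap T(y)\subset W(z^+).$$

Put $e=z/\|z\|$ and $g=-u(y)$. Since $f(x)<f(y)$, we have $\langle g,x-y\rangle\ge0$. Also $y\in(x,\tilde z]$. It follows that

$$\langle e,z^+\rangle\ge\|z\|,\qquad\langle g,z^+\rangle\ge\langle g,y\rangle\ge\langle g,\tilde z\rangle. \tag{3.3}$$

If $\|z^+\|\ge\|z\|+\delta/4$, then (ii) is immediate from $\|z\|\ge m^5$ and $\delta>m$. Assume the contrary, and let $\varphi$ be the angle between $e$ and $g$. Note that $\vartheta_0\le1/2$. By (3.3),

$$2\cos(\varphi/2)\,\|z^+\|\ge\langle e+g,z^+\rangle\ge\|z\|+\|y\|\cos\vartheta_0\ge2\Big(\|z\|+\frac\delta4\Big)\cos\vartheta_0.$$

Hence $\varphi<2\vartheta_0\le1$, and so $\tan\varphi\le4\vartheta_0$. Let $z^\perp$ be the component of $z^+$ orthogonal to $e$. Again by (3.3),

$$\Big(\|z\|+\frac\delta2\Big)\cos\varphi\le\langle g,z^+\rangle\le\Big(\|z\|+\frac\delta4\Big)\cos\varphi+\|z^\perp\|\sin\varphi.$$

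Thus $\|z^\perp\|\ge\delta/(16\vartheta_0)\ge m^2/2$. Since $\|z^+\|^2\ge\|z\|^2+\|z^\perp\|^2$, this proves (ii). In particular, rule (b) decreases $\delta$.

Suppose that rule (c) applies. Then

$$\langle u(y),d\rangle=\langle y/\|y\|,d\rangle=\sin\frac\vartheta2\ge\frac{\vartheta_0}\pi\ge\frac\delta{32m^2}.$$

The descent lemma gives $f(y-d)\le f(y)+\frac12\le\lambda+1$. Since $m^5\le\|y\|\le\|x\|$ and $\delta>m\ge4$,

$$\|y-d\|\le\|y\|-\frac\delta{32m^2}+\frac1{2\|y\|}\le\|x\|-\frac\delta{40m^2}.$$

Under rule (a), the new gap is at most $\delta/2$ and the new value is at most $\lambda+\frac12$.

Thus (3.2) is preserved in every case. Each pass of type (a) or (c) increases $\lambda$ by at most $1$ and leaves a gap of at most $(1-1/(40m^2))\delta$. The number of these passes is at most $1+40m^2\ln(5m)\le J$. This proves (iii). □

**Theorem 3.1.** *Let $f:H\to\mathbb R$ be quasiconvex with $L$-Lipschitz gradient and a minimizer within distance $R$ of $v_0$. Let $K=LR/\varepsilon\ge2$. With probability at least $1/2$, Algorithm 3.1 finds a point with $\|\nabla f\|\le\varepsilon$ within*

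$$c\,K^{6/7}\ln^3K$$

*calls, where $c$ is an absolute constant. If it is restarted whenever this budget is exhausted, the expected number of calls is at most twice the budget.*

*Proof.* By Lemma 3.1, it suffices to bound the number of calls under (3.1). Call Steps 2 and 3 together a round. Let $x_k,z_k,\ell_k$ be the values after round $k$, with $x_0=z_0=v_j$ and $\ell_0=f(v_j)$. Put $G_k=\|F(x_k)\|$. We shall use the fact that

$$\|z\|+\varrho\le\|v\|\quad\text{if }W(z)\text{ contains the ball with center }v\text{ and radius }\varrho. \tag{3.4}$$

We have $\|z_0\|=m^5$ and $\{f\le\ell_0\}\subset T(v_j)=W(z_0)$. Lemma 2.2 at $p$, together with (3.4) and (3.1), gives $\sqrt{2(\ell_0-f(p))}\le3m^2$. Consequently,

$$\|F(x)\|\le3m^2\quad\text{whenever }f(x)\le\ell_0. \tag{3.5}$$

We claim that, for $k=0$ and after every completed round,

$$\ell_k\le\ell_0,\quad\{f\le\ell_k\}\subset W(z_k),\quad\|x_k\|\le\|z_k\|+m,\quad f(x_k)\le\min\{\ell_0,\ell_k+J\}. \tag{3.6}$$

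This is clear for $k=0$. Assume it for $k$. Unless the algorithm stops, each normalized step in Step 2 decreases $f$ by at least $\varepsilon-\frac12$. Since $m^2(\varepsilon-\frac12)\ge2J+16m^2$, we obtain

$$\ell_{k+1}\le\ell_k-J-\tfrac12G_k^2-16m^2.$$

By (3.5), Step 2 moves $x$ by at most $4m^2$. Hence (3.2) holds when Step 3 begins. If the round is completed, Lemma 3.2 yields

$$f(x_{k+1})\le\ell_{k+1}+J\le\ell_k-\tfrac12G_k^2-16m^2, \tag{3.7}$$

and (3.6) follows for $k+1$.

Next, apply Lemma 2.2 at $x_{k+1}$ with the level $\ell_k$. The resulting ball lies in $W(z_k)$. By (3.7) and the Cauchy–Schwarz inequality, its radius satisfies

$$\varrho\ge\sqrt{G_{k+1}^2+G_k^2+32m^2}\ge\tfrac12G_{k+1}+\tfrac12G_k+4m.$$

Its center has norm at most $\|z_{k+1}\|+m+G_{k+1}$. Therefore (3.4) gives

$$\|z_{k+1}\|+\tfrac12G_{k+1}\ge\|z_k\|+\tfrac12G_k+3m. \tag{3.8}$$

By (3.1) and (3.5), the quantity $\|z_k\|+\frac12G_k$ lies in $[m^5,m^5+\frac92m^2]$. Thus at most $3m/2$ rounds are completed.

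Throughout the run, $\|z\|^2$ stays in $[m^{10},m^{10}+6m^7]$. There are therefore at most $24m^3$ passes of type (b) in total, and $O(mJ)$ other passes. Steps 1 and 2 use $O(m^3)$ calls in total. The algorithm must stop within $O(m^3\ln^2m)$ calls. Since $m=O((K\ln K)^{2/7})$, the proof is complete. □

**Corollary 3.1.** *Suppose in addition that $\|F(x)\|\ge\mu\operatorname{dist}(x,\Gamma)$ on $H$, where $\Gamma$ is the set of minimizers and $\mu\in(0,L]$ is known. Put $\kappa=2L/\mu$. For $0<\eta\le R/2$, a point within distance $\eta$ of $\Gamma$ can be found with $O(\kappa^{6/7}\ln^3\kappa\,\ln(R/\eta))$ calls in expectation.*

*Proof.* Theorem 3.1 with $\varepsilon=\mu R/2$ halves the distance bound $R$. Repeat from the point found. □

**Remark 3.1.** Step 1 runs Nesterov's normalized gradient method [13], and rule (b) is Haugazeau's update (see [20]). Momentum enters through the segment search between $x$ and $\tilde z$, as in geometric descent [21], rather than through a coefficient $\theta_n$. The new ingredients are the distant random anchor and inequality (3.8), which replaces the linear lower bounds supplied by convexity.

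## 4. Worst-Case Examples

In this section, $H$ is infinite-dimensional and $v_0=0$.

**Theorem 4.1.** *There are absolute constants $c,K_0>0$ with the following property. Let $L,R,\Delta,\varepsilon>0$ and suppose that $\mathcal K=\min\{K,K_\Delta\}\ge K_0$. For every admissible algorithm, there are a closed convex set $C\ni0$ and a function $f$ such that*

(i) *$f$ is pseudoconvex on $C$, and $\nabla f$ is $L$-Lipschitz on $C$;*

(ii) *a minimizer $p$ satisfies $\|p\|\le R$ and $f(0)-f(p)\le\Delta$;*

(iii) *the algorithm needs at least $c\,\mathcal K/\ln^8\mathcal K$ calls.*

*Proof.* Let $q\ge10$ be an integer, and put $N=2^q$, $D=qN$ and $M=4\sqrt D$. Then $M\le2^q$. Define

$$C=\{x\in\mathbb R^N:M\ge x_1\ge\dots\ge x_N\ge0\}.$$

Extend each $x$ by $x_i=M$ for $i\le0$ and $x_i=0$ for $i>N$.

*Step 1: a family of blurs.* Let $\Phi(s)=(1-s^3)^q$ on $[0,1]$, with $\Phi=1$ to the left and $\Phi=0$ to the right. Then $\Phi\in C^2$, $|\Phi'|\le3q\Phi^{1-1/q}$ and $|\Phi''|\le9q^2\Phi^{1-2/q}$. For $\nu\ge1$, define

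$$B_\nu(x,t)=\sum_{i=0}^N(x_i-x_{i+1})\,\Phi\Big(\frac{t-i}\nu\Big)=\sum_{i\in\mathbb Z}k_ix_i,$$

where $k_i=\Phi(\frac{t-i}\nu)-\Phi(\frac{t-i+1}\nu)$. These weights are nonnegative, have sum $1$, and vanish unless $t-\nu<i<t+1$. Since $\Phi'\le0$ is supported in $[0,1]$, the first expression gives

$$0\le\partial_\nu B_\nu\le-\partial_tB_\nu\qquad(x\in C). \tag{4.1}$$

*Step 2: the function.* Put $\nu(s)=\max\{s,1\}$ and

$$\Psi(x,t)=\frac tN-1+\int_0^Dqs^{q-1}B_{\nu(s)}(x,t)^{-2q}\,ds,$$

with value $+\infty$ if $B_1(x,t)=0$. For $x\in C$, this is continuous in $t$ as an extended-valued function and strictly increasing where finite. Also $\Psi(x,0)=16^{-q}-1<0<\Psi(x,N)$. Let $\tau(x)\in(0,N)$ be its unique zero, and set $f=-\tau$.

Since $B_\nu\le M$, we have $\tau\le N(1-16^{-q})$, with equality at $p=(M,\dots,M)$. Thus $p$ is a minimizer, and

$$\|p\|=4\sqrt q\,N,\qquad f(0)-f(p)\le N. \tag{4.2}$$

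*Step 3: smoothness and pseudoconvexity.* Fix $x\in C$ and $t=\tau(x)$. The measure $d\rho=qs^{q-1}B_{\nu(s)}^{-2q}\,ds$ on $[0,D]$ has mass $1-t/N\le1$. By (4.1), $\nu^qB_\nu^{-2q}\le\rho([0,\nu])$, so

$$B_\nu\ge\sqrt\nu\qquad(1\le\nu\le D). \tag{4.3}$$

Put $I=\int d\rho/\nu(s)>0$. Using (4.1), integration by parts and (4.3), we obtain

$$\begin{aligned}\partial_t\Psi&\ge\frac1N-\int_0^Dqs^{q-1}\frac d{ds}B_{\nu(s)}^{-2q}\,ds\\&=\frac1N-qD^{q-1}B_D^{-2q}+(q-1)\int\frac{d\rho}s\ \ge\ (q-1)I.\end{aligned} \tag{4.4}$$

The increments $x_i-x_{i+1}$ are nonnegative with sum $M\le2^q$. Hölder's inequality and $B_\nu\ge1$ therefore give

$$|\partial_tB_\nu|\le6qB_\nu/\nu,\qquad|\partial_t^2B_\nu|\le36q^2B_\nu/\nu^2.$$

Furthermore, $k_i\le3q/\nu$ and $|\partial_tk_i|\le9q^2/\nu^2$, and at most $3\nu$ indices contribute. With (4.3), this yields

$$\|\nabla_xB_\nu\|\le\sqrt{3q}\,B_\nu/\nu,\qquad\|\nabla_x\partial_tB_\nu\|\le16q^2B_\nu/\nu^2.$$

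Since $B_\nu$ is affine in $x$, differentiation under the integral shows that

$$\|\nabla_x\Psi\|\le2q\sqrt{3q}\,I,\qquad\partial_t\Psi\le\frac1N+12q^2I,\qquad\|\Psi''\|=O(q^4I), \tag{4.5}$$

where $\Psi''$ is the Hessian in $(x,t)$.

By (4.4), compactness and the implicit function theorem, $f$ extends to a $C^2$ function near $C$. On $C$,

$$F=\frac{\nabla_x\Psi}{\partial_t\Psi},\qquad\nabla^2f[v,v]=\frac{\Psi''[\bar v,\bar v]}{\partial_t\Psi},\qquad\bar v=(v,-\langle F,v\rangle).$$

Hence $\|F\|\le4\sqrt q$, and $F$ is Lipschitz on $C$ with constant $L_q=c_1q^4$. We take the absolute constant $c_1\ge1$, so that $\|F\|\le L_q$.

If $y\in C$ and $f(y)<f(x)$, then $\Psi(y,t)<0=\Psi(x,t)$. The function $\Psi(\cdot,t)$ is convex on $C$, so $\langle\nabla_x\Psi(x,t),y-x\rangle<0$. Thus $f$ is pseudoconvex.

*Step 4: one new coordinate per call.* Let $0\le j<N/2$. Setting the coordinates after the $j$th to zero maps $C$ into itself, so $P_C(S_j)\subset S_j$. If $x\in C\cap S_j$, then $B_1(x,t)>0$ forces $t=\tau(x)<j+1$. All weights $k_i$ with $i\ge j+2$ vanish, and hence $F(x)\in S_{j+1}$.

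*Step 5: the residual.* For such a point, $t<N/2$. Hence $I\ge1/(2D)$, and (4.5) gives $\partial_t\Psi\le13q^2I$. The values of $s$ with $B_{\nu(s)}>2\sqrt{\nu(s)}$ contribute to $I$ at most

$$4^{-q}\int_0^Dqs^{q-1}\nu(s)^{-q-1}\,ds\le\frac{q+1}{N^2}\le\frac I2.$$

At most $2q$ intervals $(\sigma/2,\sigma]$ with $\sigma\in[1,D]$ cover $[1,D]$. For one of them, the set

$$E=\{s:\sigma/2<\nu(s)\le\sigma,\ B_{\nu(s)}\le2\sqrt{\nu(s)}\}$$

contributes at least $I/(4q)$. Therefore $\rho(E)\ge\sigma I/(8q)$.

Put $h=4\sqrt\sigma\le M$. Define $y\in C$ by $y_i=\max\{x_i,h\}$ for $i<t+1$, and $y_i=x_i$ otherwise. At most $h^2+1$ coordinates change. This is trivial if $h^2>D$. Otherwise, (4.3) with $\nu=h^2$ shows that $x_i\ge h$ at the first integer $i>t-h^2$, and hence at all earlier indices. It follows that $\|y-x\|\le17\sigma$.

For every $\nu$, we have $B_\nu(y,t)\ge\max\{h,B_\nu(x,t)\}$. On $E$, this is at least $2B_\nu(x,t)$. Consequently,

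$$\langle F(x),x-y\rangle=\frac{2q}{\partial_t\Psi}\int\frac{B_{\nu(s)}(y,t)-B_{\nu(s)}(x,t)}{B_{\nu(s)}(x,t)}\,d\rho\ge\frac{2q\,\rho(E)}{13q^2I}\ge\frac\sigma{52q^2}.$$

Lemma 2.1(ii) bounds the left side by $18\sigma\,r(x)$. Thus $r(x)>\varepsilon_q:=1/(1000q^2)$.

We have verified (2.1) with $n=N/2$. By (4.2), both parameters $K$ and $K_\Delta$ of this example are at most $c_2q^82^q$, with an absolute constant $c_2$. Choose the largest $q$ for which this does not exceed $\mathcal K$, rescale, and apply Lemma 2.3. □

**Corollary 4.1.** *For pseudoconvex problems (1.1) with $L$-Lipschitz gradient on $C$ and initial gap at most $\Delta$, method (1.2) with $\beta=1/L$ is optimal among admissible algorithms up to a factor $O(\ln^8K_\Delta)$ as $K_\Delta\to\infty$.*

*Proof.* By Lemma 2.1(i), it needs at most $2K_\Delta+1$ calls. Apply Theorem 4.1 with $R=\Delta/\varepsilon$. □

The next example smooths a maximum of shifted coordinate functions, following [19, 22]. We bend these functions slowly enough for the smoothing to preserve pseudoconvexity.

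**Theorem 4.2.** *There are absolute constants $c,K_0>0$ such that the following holds when $K\ge K_0$. For every admissible algorithm, there is a pseudoconvex $f:H\to\mathbb R$, with $L$-Lipschitz gradient and a minimizer of norm at most $R$, on which the algorithm needs at least $cK^{2/3}$ calls with $C=H$.*

*Proof.* Let $m\ge2$ be an integer, and put $N=m^3$, $\gamma=2m^2$ and $\tau=4m^4$. Define $b:\mathbb R\to\mathbb R$ by

$$b(0)=0,\qquad b'(t)=\max\{m^{-1}e^{-|t|/\tau},\,m^{-2}\},$$

and let $\omega=b^{-1}$. Then $\omega'(0)=m\le\omega'\le m^2$, and $\omega'$ is nondecreasing on $[0,\infty)$. Moreover, $\omega'$ is Lipschitz, with $|\omega''|\le(\omega')^2/\tau\le1/4$ almost everywhere. On $\mathbb R^N$, put

$$\phi_i(v)=-\gamma i-\omega(v_i)\quad(1\le i\le N),\qquad\phi_{N+1}=-\gamma(N+1),\qquad\phi=\max_i\phi_i.$$

Both $e^{\phi/\tau}$ and $\phi+\frac18\|\cdot\|^2$ are convex. Define

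$$f(x)=\min_v\{\phi(v)+\tfrac12\|x-v\|^2\}.$$

The minimized function is strongly convex. Its minimizer $v$ is therefore unique, and $f$ is differentiable with

$$g:=F(x)=x-v=\sum_i\lambda_i\nabla\phi_i(v).$$

Here the $\lambda_i$ are convex weights supported on the indices with $\phi_i(v)=\phi(v)$. In particular, $\|g\|\le m^2$.

Let $v',g'$ correspond to another point $x'$. Then $\langle g-g',v-v'\rangle\ge-\frac14\|v-v'\|^2$. Expanding $\|x-x'\|^2$ gives $\|g-g'\|\le\|x-x'\|$.

To prove pseudoconvexity, suppose that $\langle g,x'-x\rangle\ge0$. Then $\langle g,v'-v\rangle\ge s:=\langle g,g-g'\rangle$, where $|s|\le m^2\|g-g'\|\le\tau/2$. Convexity of $e^{\phi/\tau}$ yields

$$\phi(v')-\phi(v)\ge\tau\ln(1+s/\tau)\ge s-s^2/\tau.$$

Adding $\frac12(\|g'\|^2-\|g\|^2)$, we obtain

$$f(x')-f(x)\ge\tfrac12\|g-g'\|^2-s^2/\tau\ge0.$$

Now let $x\in S_j$ with $j<N$. For $j<i\le N$, we have $v_i=\lambda_i\omega'(v_i)$ and $\omega'(v_i)\le m+v_i/4$. Hence $0\le v_i\le\omega'(v_i)\le4m/3$, and $0\le\omega(v_i)\le16m^2/9<\gamma$. Therefore

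$$\phi_{j+1}(v)>-\gamma(j+2)\ge\phi_i(v)\qquad(j+2\le i\le N+1).$$

It follows that $g\in S_{j+1}$ and $\lambda_{N+1}=0$.

Put $t=-\phi(v)$. Each active index satisfies $\omega(v_i)=t-\gamma i$, so $\lambda_i=|g_i|\,b'(t-\gamma i)$. Comparison with an integral gives

$$\sum_{i=1}^Nb'(t-\gamma i)^2\le\frac{1+\tau/\gamma}{m^2}+\frac N{m^4}<4.$$

Since $\sum_{i\le N}\lambda_i=1$, the Cauchy–Schwarz inequality implies $\|g\|>1/2$.

Finally, the point with all coordinates equal to $b(\gamma N)\le\tau/m+\gamma N/m^2=6m^3$ minimizes $\phi$, and hence $f$. Its norm is at most $6m^{9/2}$. Choose the largest $m$ with $12m^{9/2}\le K$, rescale, and apply Lemma 2.3 with $n=m^3$. □

TABLE 1. Worst-case numbers of calls for admissible algorithms, with constants and logarithms omitted

| Problem class | Lower bound | Upper bound |
|---|---|---|
| Pseudoconvex on $C$, gap at most $\Delta$ | $K_\Delta$ (Theorem 4.1) | $K_\Delta$ (gradient projection) |
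| Pseudoconvex on $C$, distance at most $R$ | $K$ (Theorem 4.1) | not studied here |
| Pseudoconvex or quasiconvex, $C=H$, distance at most $R$ | $K^{2/3}$ (Theorem 4.2) | $K^{6/7}$ (Theorem 3.1, randomized) |

Algorithm 3.1 is a span algorithm. The last two rows therefore show that a constraint makes pseudoconvex problems polynomially harder, although its projection is available exactly.

## 5. Conclusions

Separating hyperplanes and Nesterov's acceleration have different ranges of validity. On constrained pseudoconvex problems with a given initial gap, no admissible algorithm improves the worst case of gradient projection by more than logarithmic factors, whatever inertia it uses. On unconstrained smooth quasiconvex problems, a polynomial improvement over $K$ is possible, but admissible algorithms cannot reach the convex rate. These lower bounds do not apply to the classical convex residual of the SFP.

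We have not determined the exact unconstrained exponent, which lies between $2/3$ and $6/7$. We also do not know whether a deterministic algorithm can attain an exponent below $1$.
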